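# Sign-Based Variance Reduction on Shuffled Data: Matching Independent Sampling via Exact Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

For a non-convex average of $m$ smooth functions on $\mathbb R^d$, sign-based variance reduction drives the $\ell_1$-norm of the gradient to $O(m^{1/4}d^{1/2}N^{-1/2})$ with $N$ gradient calls, provided that the components are sampled independently. Under random reshuffling, published guarantees have $m^{1/2}$ in place of $m^{1/4}$, with or without signs, and are no better than those of full-gradient methods. We remove this gap whenever $d\le m/\log^3m$. The main tool is an exact simulation theorem: once a gradient estimator is slightly dithered, one shuffled pass can reproduce the law of $\Theta(m)$ adaptive independent draws without revisiting a component. The resulting method has rate $O((m+d\log^3m)^{1/4}d^{1/2}N^{-1/2})$. Its normalized version finds an $\epsilon$-stationary point in the $\ell_2$-norm with $O(m+\sqrt{m+d\log^3m}\,\epsilon^{-2})$ gradient calls. We also prove a lower bound for one-pass gradient tracking. For that task, shuffling is as accurate as independent sampling if and only if $d\lesssim m$, up to logarithmic factors.

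## 1 Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$
where $m\ge2$ and each $f_i$ is $L$-smooth and possibly non-convex. Let $\Delta$ bound the initial optimality gap, and let $\|\cdot\|$ be the Euclidean norm.

Gradient descent finds a point with $\|\nabla f\|\le\epsilon$ using $O(mL\Delta\epsilon^{-2})$ component gradients. Recursive variance reduction lowers this to $O(m+\sqrt m\,L\Delta\epsilon^{-2})$ (Fang et al., 2018; Li et al., 2021), and no dimension-free bound can be better (Peng et al., 2026). Jiang et al. (2024) carried this gain over to the sign update
$$x_{t+1}=x_t-\eta\operatorname{Sign}(v_t),$$
where $v_t$ estimates $\nabla f(x_t)$. Their SSVR-FS method has $\ell_1$ rate $O(m^{1/4}d^{1/2}N^{-1/2})$, which they compare with the rate $O(m^{1/2}d^{1/2}N^{-1/2})$ of SignRVR (Qin et al., 2023).

These two methods read the data differently. SSVR-FS draws components independently. SignRVR uses random reshuffling, in which each pass visits every component once in a new random order. Training loops usually read data this way, and so does a server whose clients report once per cycle in random order. The published guarantees that we know for (1) under reshuffling all share the linear dependence on $m$ of gradient descent. *Can variance reduction keep its $\sqrt m$ speedup on shuffled data?*

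The difficulty is bias. The current iterate depends on the components already used, and exactly these components are missing from the rest of the pass. A recursive estimator adds up the resulting biases over many steps.

We remove the bias exactly. Independent sampling often asks for a component that has already gone by. When this happens, we scan forward for a fresh component that *could have produced the same past estimates*, and let it take over the role of the old one. A suitable acceptance rule leaves the law of the estimates unchanged. A small dither before the sign operation ensures that a replacement is found quickly. Jiang et al. (2024) randomize signs to remove the bias of compression; here randomization removes the bias of the data order.

The contributions are as follows.

- We simulate adaptive sampling with replacement on a shuffled pass. The simulation is exact, and its cost is controlled by how much the past estimates reveal about one component (Theorem 1).
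- We obtain a method, SSVR-RR, that matches the rate of SSVR-FS up to a constant when $d\le m/\log^3m$. Its normalized version matches the complexity $O(m+\sqrt m\,L\Delta\epsilon^{-2})$ in the same range (Theorems 2 and 3). No bound on the gradients or their variance is needed.
- We show that the dimension term in our tracking bound is necessary, up to logarithms, throughout the range $m\le d\le m^{4/3}$ (Theorem 4).

**Table 1.** Rates for problem (1) after $N$ gradient calls. Here $M=\Theta(m+d\log^3m)$.

| Method | Access | Measure | Convergence rate |
|---|---|---|---|
| SPIDER, PAGE (Fang et al., 2018; Li et al., 2021) | independent | $\ell_2$ | $O(m^{1/4}N^{-1/2})$ |
| SSVR-FS (Jiang et al., 2024) | independent | $\ell_1$ | $O(d^{1/2}m^{1/4}N^{-1/2})$ |
| Shuffled SVRG and SARAH (Malinovsky et al., 2023; Medyakov et al., 2025) | shuffled | $\ell_2$ | $O(m^{1/2}N^{-1/2})$ |
| SignRVR (Qin et al., 2023) | shuffled | $\ell_1$ | $O(d^{1/2}m^{1/2}N^{-1/2})$ |
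| **Theorem 3, Option 1** | shuffled | $\ell_1$ | $O(d^{1/2}M^{1/4}N^{-1/2})$ |
| **Theorem 3, Option 2** | shuffled | $\ell_2$ | $O(M^{1/4}N^{-1/2})$ |

## 2 Related work

### 2.1 Sign-based methods and shuffling

Bernstein et al. (2018) analyzed signSGD for non-convex problems. Chzhen and Schechtman (2023) combined it with SVRG. Jiang et al. (2024) obtained the $m^{1/4}$ dependence, and Jiang et al. (2026) extended that result to compressed distributed training. These works sample independently.

The analysis of SignRVR by Qin et al. (2023) holds for every order, and they leave a sharper use of the without-replacement structure open. Without signs, Malinovsky et al. (2023) and Medyakov et al. (2025) prove $O(m\epsilon^{-2})$ bounds for shuffled variance reduction. The non-convex bound for plain reshuffling also contains this term (Mishchenko et al., 2020). More is known under convexity: see Shamir (2016) for SVRG on least squares and Liu (2026) for SGD.

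### 2.2 Noise, resampling and tracing

Our tools come from outside optimization. Noise protects adaptive statistical queries against overfitting (Dwork et al., 2015a), and Jung et al. (2020) explain this by resampling the data from its posterior within the analysis. Ju et al. (2022) observe that privacy makes single-record replacements likely to be accepted in a posterior sampler. Ullah et al. (2021) use rejection sampling to keep a noisy training trajectory valid after a record is deleted.

Our replacement step is a form of slice sampling (Neal, 2003), arranged so that the order of the unread data is part of the preserved state. Its cost follows from the return-time identity of Kac (1947). We do not know of an earlier use of these ideas to simulate sampling with replacement on a shuffled stream.

The dither is the binary-tree mechanism of Dwork et al. (2010) and Chan et al. (2011). Tree-structured gradient estimators appear in private non-convex optimization (Tran and Cutkosky, 2022; Arora et al., 2023). Our lower bound adapts tracing attacks (Bun et al., 2014; Dwork et al., 2015b) and the idea of asking a final query about the traced records (Hardt and Ullman, 2014).

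## 3 The proposed methods

### 3.1 Shuffled access and gradient tracking

**Assumption 1 (Smoothness).** For all $i,x,x'$, we have $\|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|$.

**Assumption 2 (Initial gap).** The initial point satisfies $f(x_{\rm init})-\inf f\le\Delta$.

**Definition 1 (Shuffled access).** Each pass presents the components in an independent, uniformly random order. The algorithm may query the current component at any points. Once it advances, that component is unavailable until the next pass. A visit with $k$ queries costs $\max\{1,k\}$, so skipped components are also charged.

Recursive variance reduction rests on the following task.

**Definition 2 (Tracking).** A *$(q,\delta)$-path rule* fixes $x_0$ and chooses each $x_t$, $1\le t\le q$, as a measurable function of $v_0,\dots,v_{t-1}$, always with $\|x_t-x_{t-1}\|\le\delta$. The rule may depend on $f_1,\dots,f_m$. A *tracker* is given $x_0$, the vector $v_0=\nabla f(x_0)$, and one pass. At step $t$ it receives $x_t$ and returns an estimate $v_t$ of $\nabla f(x_t)$.

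To see the obstacle, consider the SARAH estimator (Nguyen et al., 2017). At step $t$ it adds the average of $\nabla f_j(x_t)-\nabla f_j(x_{t-1})$ over the next $b$ components, using $K=qb$ components in all. Given the past, each new component is within total variation distance $K/m$ of uniform. Separating the martingale part from the bias gives
$$\big(\mathbb E\|v_t-\nabla f(x_t)\|^2\big)^{1/2}\le L\delta q\left(\frac1{\sqrt K}+\frac{2K}m\right).\tag{2}$$
The bracket is at best of order $m^{-1/3}$. Independent sampling has no second term and reaches $m^{-1/2}$.

### 3.2 Exact resampling

A *sampling experiment* makes $K\le m$ draws $i_1,\dots,i_K\in[m]$. After prescribed draws it publishes *releases* $y_1,y_2,\dots$. It obeys two rules.

- Draw $k$ produces a *message* $h_k(i_k)$. The value $h_k(j)$ is computed by querying $f_j$ at points determined by the releases that precede draw $k$.
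- Each release has a known positive density, given the earlier releases and the messages so far.

We want the releases to behave as if the draws were independent and uniform. First sample the pattern of repetitions: take independent uniform labels in $[m]$ and rename them $1,2,\dots$ in order of first appearance. Call the resulting labels $a=(a_1,\dots,a_K)$ *slots*. Draw $k$ will use the component held in slot $a_k$.

For an assignment $\sigma$ of components to slots, let $\mathcal L_k(y\mid\sigma)$ be the joint density of the releases preceding draw $k$ when each draw $k'$ uses component $\sigma(a_{k'})$. Its value for the current assignment can be computed from the stored messages. Write $\sigma^{p\to j}$ for $\sigma$ with the content of slot $p$ changed to $j$.

> **Algorithm 1: Draw $k$ on a shuffled pass**
>
> 1. If slot $a_k$ is new, put the next component of the pass in it and go to step 4.
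> 2. Sample $\lambda$ uniformly from $(0,\mathcal L_k(y\mid\sigma))$, where $\sigma$ is the current assignment.
> 3. Put the next component $j$ of the pass in slot $a_k$. For every $k'<k$ with $a_{k'}=a_k$, overwrite the stored message by $h_{k'}(j)$. If the new assignment has $\mathcal L_k(y\mid\sigma)\le\lambda$, repeat this step.
> 4. Compute and store $h_k(j)$ for the component $j$ now in slot $a_k$.
>
> If a component is needed after the pass has ended, halt.

New releases are generated from the currently stored messages. Old releases are never changed. Every component is queried only during its own visit.

**Theorem 1.** *A run of any sampling experiment with Algorithm 1 can be extended, past the point where it may halt, to a complete run in which draw $k$ consumes $\tau_k$ components. The extension has the following properties.*

*(a) Its releases have exactly the joint law that they have under independent uniform draws.*

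*(b) The actual run halts early only if $\tau_1+\dots+\tau_K>m$.*

*(c) If slot $a_k$ is new, then $\tau_k=1$. Otherwise,*
$$\mathbb E[\tau_k\mid a]\le\max_\sigma\int\max_{j\in[m]}\mathcal L_k(y\mid\sigma^{a_k\to j})\,dy.\tag{3}$$

**Remark:** The logarithm of the integral in (3) is the maximal leakage (Issa et al., 2020) from one slot to the releases. Leakage affects only the cost of the simulation. Part (a) is exact, so there is no approximation error to accumulate over $\Theta(m)$ draws.

### 3.3 A dithered gradient estimator

We need an estimator that is accurate but leaks little about any one component. Define
$$H=\lceil\log_2m\rceil,\qquad M=m+2dH^2\ln m.$$
For $1\le q\le m/32$, set
$$b=\Big\lfloor\frac m{32q}\Big\rfloor,\qquad G=L\delta,\qquad s=G\sqrt{2H\ln m}.$$

At step $t$, make $b$ draws with Algorithm 1, each with the message
$$h_k(j)=\nabla f_j(x_t)-\nabla f_j(x_{t-1}).$$
Let $t^-$ be $t$ minus the largest power of two dividing $t$. Let $D_t$ be the set of draws made in steps $t^-+1,\dots,t$. The release and the estimate at step $t$ are
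$$y_t=\sum_{k\in D_t}h_k+\zeta_t,\qquad v_t=v_{t^-}+\frac{y_t}b,\tag{4}$$
where $h_k$ denotes the stored message and the $\zeta_t\sim\mathcal N(0,s^2I)$ are independent. The likelihood used by Algorithm 1 is proportional to
$$\exp\Big(-\frac1{2s^2}\sum_{t\text{ released}}\Big\|y_t-\sum_{k\in D_t}h_k\Big\|^2\Big).$$

**Theorem 2.** *Under Assumption 1, for every $(q,\delta)$-path rule, the tracker (4) halts early with probability at most $1/25$ and makes at most $m/12$ gradient queries in expectation. In its extended run, every $t\le q$ satisfies*
$$\big(\mathbb E\|v_t-\nabla f(x_t)\|^2\big)^{1/2}\le64\,L\delta q\,\frac{\sqrt M}m.$$

**Remark:** By Chebyshev's inequality, for each $t$ the actual tracker returns an estimate with error at most $320L\delta q\sqrt M/m$ with probability at least $0.92$. It stores $O(md)$ numbers, as SAGA does, and spends $O(d\log m)$ arithmetic operations per message.

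### 3.4 Sign-based variance reduction with random reshuffling

The optimization method alternates a pass that computes a full gradient with a pass that tracks it. We use the conventions $\operatorname{Sign}(0)=0$ and $0/\|0\|=0$.

> **Algorithm 2: SSVR-RR**
>
> **Input:** $x_{\rm init}$ and an integer $P\ge1$.
>
> Set $q=\lfloor m/(64\sqrt M)\rfloor$, $T=P(q+1)$ and $\delta=\sqrt{\Delta/(LT)}$. Repeat the following phase, stopping as soon as $T$ updates have been made.
>
> 1. Let $x_0$ be the current point. Use one pass to compute $v_0=\nabla f(x_0)$.
> 2. Start a new pass. For $t=0,\dots,q$:
>    - If $t\ge1$, obtain $v_t$ from (4). If the tracker halts, end the phase at $x_t$.
>    - *Option 1:* set $x_{t+1}=x_t-\delta d^{-1/2}\operatorname{Sign}(v_t)$.
>    - *Option 2:* set $x_{t+1}=x_t-\delta v_t/\|v_t\|$.
>
> **Return** $\hat x$, chosen uniformly among the $T$ points from which an update was made.

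**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 2 has expected cost at most $3Pm$, and*
$$\text{Option 1:}\quad\mathbb E\|\nabla f(\hat x)\|_1\le32M^{1/4}\sqrt{\frac{dL\Delta}{Pm}},\qquad\quad\text{Option 2:}\quad\mathbb E\|\nabla f(\hat x)\|\le32M^{1/4}\sqrt{\frac{L\Delta}{Pm}}.$$

**Remark:** Option 2 reaches accuracy $\epsilon$ at expected cost
$$O\Big(m+\sqrt{m+d\log^3m}\;\frac{L\Delta}{\epsilon^2}\Big).$$
For Option 1 and the $\ell_1$ criterion, the second term is multiplied by $d$. When $d\le m/\log^3m$, these are the complexities of SPIDER and SSVR-FS. Their leading terms improve on the shuffled methods in Table 1 by a factor $\sqrt m$.

Appendix E gives three extensions. It replaces $d$ in $M$ by an effective dimension, treats average smoothness, and compresses the messages to a constant number of bits per coordinate.

## 4 The dimension threshold for tracking

The term $\sqrt d$ in Theorem 2 comes from noise that we added ourselves. The next result shows that no other tracker avoids it.

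**Theorem 4.** *There are universal constants $c>0$ and $m_0$ such that the following holds for all $m\ge m_0$, $q\ge2$ and $L,\delta>0$. Consider any randomized tracker that makes at most $Q$ value-and-gradient queries, where $1\le Q\le e^{d/8}/40$. There are functions satisfying Assumption 1, a $(q,\delta)$-path rule and a step $t\le q$ for which, with probability at least $1/5$,*
$$\|v_t-\nabla f(x_t)\|\ge c\,L\delta q\,\min\left\{\frac{\sqrt{m+d/\ln m}}m,\ \frac1{m^{1/3}}\right\}.$$

**Remark:** The trackers in (2) and (4) make at most $m^2$ queries. Hence, for large $m$, $d\ge20\ln m$ and $2\le q\le m^{2/3}$, the best achievable tracking error is
$$L\delta q\,\min\left\{\frac{\sqrt{m+d}}m,\ \frac1{m^{1/3}}\right\}$$
up to a factor $O(\log^2m)$. With $m$ independent draws, the error is $O(L\delta q/\sqrt m)$ in every dimension. Up to logarithms, the two access models therefore separate exactly when the parameters outnumber the components.

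## 5 Conclusion

A shuffled pass can simulate independent sampling for any procedure whose outputs leak little about individual components. Applied to a dithered recursive estimator, this gives sign-based and normalized methods the full speedup of variance reduction when $d\le m/\log^3m$.

The threshold $d\approx m$ is sharp for gradient tracking. Theorem 4 allows an adversarial path, however, so it is not a lower bound for finding stationary points, and we do not determine that complexity for $d\gg m$. The method also needs $O(md)$ memory. We have not optimized its constants or tested it numerically.

## Appendix A. Proof of Theorem 1

Condition on the slots $a$. Let $\pi$ be the order of the pass, which is uniform and independent of $a$.

**The extended run.** Its state is a permutation $\sigma$ of $[m]$, initially equal to $\pi$. When $n$ slots have been opened, their contents are $\sigma(1),\dots,\sigma(n)$. The remaining entries $\sigma(n+1),\dots,\sigma(m)$ form a queue.

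A draw with a new slot leaves $\sigma$ unchanged and increases $n$ by one. It consumes the head of the queue, and $\tau_k=1$.

For a draw with an old slot $p=a_k$, let $R$ be the bijection on permutations that acts by
$$\big(\sigma(p);\ \sigma(n+1),\dots,\sigma(m)\big)\longmapsto\big(\sigma(n+1);\ \sigma(n+2),\dots,\sigma(m),\sigma(p)\big)$$
and fixes the other entries. Thus the head of the queue enters slot $p$, and the old content joins the tail. Sample $\lambda$ as in Algorithm 1, set
$$\tau_k=\min\{r\ge1:\mathcal L_k(y\mid R^r\sigma)>\lambda\},$$
and replace $\sigma$ by $R^{\tau_k}\sigma$. The minimum exists because $R$ has finite order and $\mathcal L_k(y\mid\sigma)>\lambda$. Releases are generated from the messages of the current contents.

Components leave the queue only at its head and join only at its tail. The first $m$ components consumed are therefore $\pi(1),\dots,\pi(m)$. With the same internal randomness, the extended run coincides with Algorithm 1 until it asks for an $(m+1)$-st component. This proves (b).

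**The law of the releases.** Let $y$ denote the releases made so far, and let $\mathcal L(y\mid\sigma)$ be their likelihood. We claim that after every draw and every release,
$$(\sigma,y)\text{ has density }\ \mathcal L(y\mid\sigma)/m!.\tag{5}$$

This holds initially. Opening a slot changes neither $\sigma$ nor the likelihood. A release multiplies both the joint density and the likelihood by its conditional density.

It remains to check a draw with an old slot. By (5), the triple $(\sigma,y,\lambda)$ has density
$$\mathbf 1\{0<\lambda<\mathcal L_k(y\mid\sigma)\}/m!.\tag{6}$$
Fix $(y,\lambda)$ and let $A=\{\sigma:\mathcal L_k(y\mid\sigma)>\lambda\}$. On each cycle of $R$, the update sends an element of $A$ to the next element of $A$ along that cycle. It is therefore a bijection of $A$, and it preserves (6). Integrating out $\lambda$ gives (5).

Consequently, the complete sequence of releases has the law obtained by choosing one uniform permutation $\sigma$, independent of $a$, and using the draws $\sigma(a_1),\dots,\sigma(a_K)$. After averaging over $a$, these draws are independent and uniform. This proves (a).

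**The cost.** If a cycle $O$ of $R$ meets $A$, then the return times of the elements of $O\cap A$ sum to $|O|$. It meets $A$ exactly when $\lambda<\max_{\sigma\in O}\mathcal L_k(y\mid\sigma)$. Integrating against (6) gives
$$\mathbb E[\tau_k\mid a]=\sum_O\frac{|O|}{m!}\int\max_{\sigma\in O}\mathcal L_k(y\mid\sigma)\,dy.$$
The permutations in one cycle agree on every open slot except $p$, and the likelihood depends only on the open slots. Since $\sum_O|O|=m!$, inequality (3) follows. ∎

## Appendix B. Proof of Theorem 2

We first bound the leakage of Gaussian sums. The moment calculation is the usual one for the Gaussian mechanism (Mironov, 2017). Let $\nu_k=\#\{k'<k:a_{k'}=a_k\}$.

**Lemma 1.** *Suppose that the releases are $y_t=\sum_{k\in D_t}h_k+\zeta_t$, with fixed sets $D_t$ and independent $\zeta_t\sim\mathcal N(0,s^2I)$. Suppose that every possible message has norm at most $G$, that each draw lies in at most $H$ of the sets $D_t$, and that $s=G\sqrt{2H\ln m}$. Then $\mathbb E[\tau_k\mid a]\le e^{\nu_k}$.*

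*Proof.* Write $\nu=\nu_k$ and $p=a_k$. The case $\nu=0$ is immediate, so let $\nu\ge1$ and fix $\sigma$.

Let $\mathcal L^0$ be the density of the releases preceding draw $k$ when all messages of slot $p$ are replaced by zero. Write $\mathbb E_0$ for expectation under this density. Under it, the normalized noises $\xi_t=\zeta_t/s$ are independent standard Gaussians. For $j\in[m]$,
$$\Lambda_j:=\frac{\mathcal L_k(y\mid\sigma^{p\to j})}{\mathcal L^0(y)}=\exp\sum_t\Big(\langle w_t,\xi_t\rangle-\tfrac12\|w_t\|^2\Big),\qquad w_t=\frac1s\sum_{k'\in D_t:\,a_{k'}=p}h_{k'}(j).$$
Each $w_t$ is determined by the releases before $y_t$. If its sum has $n_t$ terms, then $n_t\le\nu$ and $\sum_tn_t\le H\nu$. Hence
$$\sum_t\|w_t\|^2\le\frac{G^2H\nu^2}{s^2}=\frac{\nu^2}{2\ln m}=:V.$$

For $\alpha\ge1$, the variable $\exp\sum_t(\alpha\langle w_t,\xi_t\rangle-\alpha^2\|w_t\|^2/2)$ has mean one. It follows that $\mathbb E_0\Lambda_j^\alpha\le e^{\alpha(\alpha-1)V/2}$, and so
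$$\mathbb E_0\max_j\Lambda_j\le\Big(\sum_j\mathbb E_0\Lambda_j^\alpha\Big)^{1/\alpha}\le\exp\Big(\frac{\ln m}\alpha+\frac{(\alpha-1)V}2\Big).$$
With $\alpha=1+2\ln m/\nu$, both terms in the exponent are at most $\nu/2$. The left side is the integral in (3). ∎

**Halting probability and queries.** The intervals $(t^-,t]$ have lengths that are powers of two, and intervals of equal length are disjoint. Each draw therefore lies in at most $\lfloor\log_2q\rfloor+1\le H$ of the sets $D_t$. Assumption 1 bounds every message by $G=L\delta$, so Lemma 1 applies.

There are $K=qb\le m/32$ draws, and $\nu_k$ is binomial with parameters $(k-1,1/m)$. Thus $\mathbb Ee^{\theta\nu_k}\le\exp((e^\theta-1)/32)$ for $\theta\ge0$. In particular, $\mathbb E\tau_k\le1.06$. By Markov's inequality,
$$\Pr\Big(\sum_k\tau_k>m\Big)\le\frac{1.06}{32}<\frac1{25}.$$
Draw $k$ computes at most $(\nu_k+1)\tau_k$ messages, and the mean of this number is at most $\mathbb Ee^{2\nu_k}\le1.23$. Each message takes two queries. The expected total is at most $2.46\,m/32\le m/12$.

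**Accuracy.** The pair $(x_t,v_t)$ is a function of the releases. By Theorem 1(a), we may compute its law under independent draws.

Let $\mathcal C_t=\{t,t^-,(t^-)^-,\dots\}\setminus\{0\}$. This set has at most $H$ elements, and its intervals partition $(0,t]$. For a draw $k$ in step $t'$, put $\bar h_k=\nabla f(x_{t'})-\nabla f(x_{t'-1})$. Unrolling (4) gives
$$v_t-\nabla f(x_t)=\frac1b\sum_{k\le tb}(h_k-\bar h_k)+\frac1b\sum_{t'\in\mathcal C_t}\zeta_{t'}.\tag{7}$$
Taken in the order in which they are generated, the summands are martingale differences. Since $b\ge m/(64q)$,
$$\mathbb E\|v_t-\nabla f(x_t)\|^2\le\frac{qG^2}b+\frac{Hds^2}{b^2}\le\Big(\frac{64Gq}m\Big)^2\big(m+2dH^2\ln m\big).\qquad∎$$

## Appendix C. Proof of Theorem 3

Write $|g|=\|g\|_1/\sqrt d$ for Option 1 and $|g|=\|g\|$ for Option 2. In both cases $|g|\le\|g\|$. An update has the form $x^+=x-\delta w$, where $\|w\|\le1$ and $\langle v,w\rangle=|v|$. With $e=v-\nabla f(x)$,
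$$\langle\nabla f(x),w\rangle\ge|v|-\|e\|\ge|\nabla f(x)|-2\|e\|.$$
Smoothness now gives the descent inequality used by Jiang et al. (2024):
$$|\nabla f(x)|\le\frac{f(x)-f(x^+)}\delta+2\|e\|+\frac{L\delta}2.\tag{8}$$

Condition on the history before a phase. Its updates form a $(q,\delta)$-path rule. By Theorem 2, the phase, if allowed to continue, makes all $q+1$ updates with probability at least $24/25$. By the choice of $q$, its extended run satisfies
$$\mathbb E\|v_t-\nabla f(x_t)\|\le CL\delta\quad(0\le t\le q),\qquad\text{with }C=1.\tag{9}$$
If $q=0$, no tracker is needed and both statements are immediate.

Let $J$ be the number of phases started. The algorithm stops no later than the end of its $P$-th complete phase, so $\mathbb EJ\le25P/24$.

The errors actually incurred in a phase are a subset of those in its extended run. Whether a phase starts is determined by the preceding history. The expected sum of $\|e\|$ over all $T$ updates is therefore at most
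$$\mathbb EJ\cdot(q+1)CL\delta\le\tfrac{25}{24}\,TCL\delta.$$
Summing (8) over these updates yields
$$\mathbb E|\nabla f(\hat x)|\le\frac\Delta{\delta T}+\Big(\frac{25C}{12}+\frac12\Big)L\delta=\Big(\frac32+\frac{25C}{12}\Big)\sqrt{\frac{L\Delta}T}.\tag{10}$$
For $C=1$ the coefficient is less than $4$. Since $T=P(q+1)\ge Pm/(64\sqrt M)$, both stated rates follow.

Finally, a phase has conditional expected cost at most $2m+m/12$. The expected total cost is at most $\frac{25}{24}\cdot\frac{25}{12}Pm\le3Pm$. ∎

## Appendix D. Proof of Theorem 4

The path visits two locations. An accurate estimate at the first location identifies many components that have already gone by. Those components alone determine the gradient at the second location. Below, $o(1)$ refers to $m\to\infty$, uniformly in the other parameters.

### D.1 The construction

For $w\in\mathbb R^d$, define
$$B_w(z)=(1-64\|z\|^2)_+^3\,\langle w,z\rangle.$$
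This function vanishes for $\|z\|\ge1/8$ and has $\nabla B_w(0)=w$. If $\|w\|\le2$, its Hessian has norm at most a universal constant $L_0$.

Let $\mathcal S$ be a finite index set. Put $c_0=e_1$, and let the centers $c_S$, $S\in\mathcal S$, be independent and uniform on the unit sphere. For random vectors $g_i$ and $w_{S,i}$ specified below, independent of the centers, set
$$f_i(x)=B_{g_i}(x-c_0)+\sum_{S\in\mathcal S}B_{w_{S,i}}(x-c_S).$$
Call the instance *valid* if these vectors have norm at most $2$ and all centers are more than $1/4$ apart. A valid instance has $L_0$-smooth components, and
$$\nabla f(0)=0,\qquad\nabla f(c_0)=\bar g:=\frac1m\sum_ig_i,\qquad\nabla f(c_S)=\bar w_S:=\frac1m\sum_iw_{S,i}.$$

The path moves straight from $0$ to $c_0$ in $t_1=\lfloor q/2\rfloor$ equal steps. It then selects $S$ as a function of $v_{t_1}$ and moves straight to $c_S$ in the remaining steps. All steps have length at most $4/q$.

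It suffices to prove the error bound for this construction. Indeed, take $\rho=q\delta/4$ and replace $f_i(x)$ by $(L\rho^2/L_0)f_i(x/\rho)$. This gives smoothness $L$ and steps of length at most $\delta$, and it multiplies errors by $L\delta q/(4L_0)$.

We analyze an *ideal game*, in which all queries made before $v_{t_1}$ is returned are answered using only the first term of $f_i$. These queries are independent of the centers $c_S$.

For any fixed $x$, the event $\|x-c_S\|\le1/4$ forces $x\ne0$ and $\langle c_S,x/\|x\|\rangle\ge1/\sqrt2$. This spherical cap has measure at most $e^{-d/4}$ (Ball, 1997). Hence the centers are separated, and the ideal game agrees with the real one, except with probability
$$(Q+|\mathcal S|)\,|\mathcal S|\,e^{-d/4}.\tag{11}$$

Condition on the tracker's coins and on the order of the pass, and number the components by arrival. Let $n$ be the number of components reached when $v_{t_1}$ is returned. In the ideal game, the event $\{n=k\}$ and the value of $v_{t_1}$ on that event are determined by $g_1,\dots,g_k$. Afterwards, the tracker can query only components $i\ge n$.

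### D.2 The bound $m^{-1/2}$

Take $|\mathcal S|=1$, so that (11) is at most $1/20$. Let all $g_i$ and $w_{S,i}$ be independent and uniform on $\{\pm e_1\}$.

If $n\le m/2$, then $m\bar g$ contains at least $m/2$ signs that are unseen when $v_{t_1}$ is returned. If $n>m/2$, then $m\bar w_S$ contains at least $m/2-1$ signs that are never seen.

A sum of $k$ independent signs lies in a given interval of length $\ell$ with probability at most $(\ell/2+1)/\sqrt k$. For large $m$, it follows that with probability at least $3/4$,
$$\max\{\|v_{t_1}-\bar g\|,\ \|v_q-\bar w_S\|\}\ge\frac1{10\sqrt m}.$$

### D.3 The dimension-dependent bound

Put
$$\gamma=\frac1{10}\min\Big\{\frac{\sqrt{d/\ln m}}m,\ m^{-1/3}\Big\}.$$
If $\gamma<40/\sqrt m$, then Section D.2 already gives the required order. Assume therefore that $\gamma\ge40/\sqrt m$, which implies $d\ge m$.

Let $r=2\lceil\gamma m\rceil\le4\gamma m$, and let $\mathcal S$ consist of the $r$-element subsets of $[m]$. Then $\ln|\mathcal S|\le r\ln m=o(d)$, so (11) is $o(1)$.

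Split each $S$ into two equal halves in a fixed way, and draw independent uniform signs $\beta_{S,1},\beta_{S,2}$. Set $w_{S,i}=\beta_{S,l}e_l$ if $i$ is in half $l$, and $w_{S,i}=0$ if $i\notin S$. Independently of these signs, let
$$g_i=\gamma u+z_i,\qquad u,z_1,\dots,z_m\ \text{independent with law }\mathcal N(0,I/d).$$
Let $\hat v=v_{t_1}/\|v_{t_1}\|$, or $\hat v=e_1$ if $v_{t_1}=0$. The path rule selects the set $S$ of the $r$ indices with the largest scores $s_i=\langle z_i,\hat v\rangle$.

**Typical events.** Let $Z$ be the matrix with columns $z_i$. We use concentration of Gaussian norms, together with the bound $\Pr(\|Z\|_{\rm op}>1+\sqrt{m/d}+t)\le e^{-dt^2/2}$ (Davidson and Szarek, 2001). With probability $1-o(1)$,
$$\|u\|\ge0.9,\qquad\max_i\|g_i\|\le2,\qquad\|\bar g-\gamma u\|\le\frac2{\sqrt m}\le\frac\gamma{20},\qquad\|Z\|_{\rm op}\le3.\tag{12}$$

For fixed $k$, define $W_k=\gamma\sum_{i\le k}z_i-u$. For $j\le k$, its covariance with $g_j$ is $(\gamma-\gamma)I/d=0$. By joint Gaussianity, $(W_k,z_{k+1},\dots,z_m)$ is independent of $(g_1,\dots,g_k)$.

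Condition on $n=k$ and on $g_1,\dots,g_k$. Then $\langle W_k,\hat v\rangle$ is a centered Gaussian with variance $(1+k\gamma^2)/d=o(1)$. Each $s_i$ with $i>k$ is a centered Gaussian with variance $1/d$. So, with probability $1-o(1)$,
$$|\langle W_n,\hat v\rangle|\le0.2,\qquad s_i\le\theta:=2\sqrt{\ln m/d}\quad\text{for all }i>n.\tag{13}$$

**Accuracy reveals used components.** Suppose that (12) and (13) hold and that $\|v_{t_1}-\bar g\|\le\gamma/20$. Then $\|v_{t_1}-\gamma u\|\le\gamma/10$, so $\langle u,\hat v\rangle\ge\|u\|-0.2\ge0.7$. Therefore
$$\sum_{i\le n}s_i=\frac{\langle u+W_n,\hat v\rangle}\gamma\ge\frac1{2\gamma}.$$
Let $I=\{i:s_i>\theta\}$. By (13), $I\subseteq[n]$. The choice of $\gamma$ gives $m\theta\le1/(5\gamma)$, and (12) gives $\sum_is_i^2\le9$. By the Cauchy–Schwarz inequality,
$$\frac1{4\gamma}\le\sum_{i\in I}s_i\le3\sqrt{|I|}.$$
Since $\gamma^3m\le10^{-3}$, we obtain $|I|\ge1/(144\gamma^2)\ge4\gamma m\ge r$. Thus $S\subseteq I\subseteq[n]$.

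**The second estimate fails.** At least one half of $S$, say half $l$, lies in $[n-1]$. Its sign $\beta_{S,l}$ does not affect the first stage, the path, or any component that can still be queried. Conditional on $u$, the $z_i$ and everything the tracker sees, this sign is therefore uniform.

Coordinate $l$ of $\bar w_S$ is $\beta_{S,l}\,r/(2m)$, whose magnitude is at least $\gamma$. Hence $\|v_q-\bar w_S\|\ge\gamma$ with conditional probability at least $1/2$. In total, one of the two errors is at least $\gamma/20$ with probability at least $1/2-o(1)$.

### D.4 Completing the proof

In either construction, subtract the probability that the instance is invalid or that the two games differ. For large $m$, with probability at least $2/5$ the instance is valid and one of the two real errors meets the stated bound.

By averaging, some fixed valid instance, together with its path rule, has this failure probability over the order and the tracker's coins. One of the steps $t_1$ and $q$ then fails with probability at least $1/5$. Finally, $\max\{m^{-1/2},\gamma\}$ is at least a constant multiple of the minimum in the theorem. ∎

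## Appendix E. Results under other assumptions

We state costs for the $\ell_2$ criterion. For sign updates and the $\ell_1$ criterion, replace $\epsilon^{-2}$ by $d\epsilon^{-2}$.

**Theorem 5.** *Suppose that Assumption 2 holds.*

*(a) Effective dimension. Suppose that a known matrix $0\prec A\preceq I$ satisfies $\|A^{-1/2}(\nabla f_i(x)-\nabla f_i(x'))\|\le L\|x-x'\|$ for all $i,x,x'$. Then accuracy $\epsilon$ is attainable at expected cost*
$$O\big(m+\sqrt{m+\operatorname{tr}(A)\log^3m}\;L\Delta\epsilon^{-2}\big).$$

*(b) Average smoothness. Suppose only that $\frac1m\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$ for all $x,x'$. Then accuracy $\epsilon$ is attainable at expected cost*
$$O\big(m+\sqrt m\,(d\log^3m)^{1/4}L\Delta\epsilon^{-2}\big).$$

*(c) Compressed messages. Suppose that Assumption 1 holds and that each component belongs to a client. After one uncompressed pass, the rates of Theorem 3 are attainable up to a constant with at most $5d$ bits per uploaded vector.*

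**Remark:** If the components satisfy the coordinate-wise smoothness condition of Bernstein et al. (2018) with constants $L_1,\dots,L_d>0$, then (a) applies with $L=\max_kL_k$ and $\operatorname{tr}A=\sum_kL_k/L$. This can be small even when $d\gg m$.

*Proof.* In each case we keep the hypotheses of Lemma 1 and verify (9) with a constant $C$. By (10), the cost is then $O\big(m+\frac m{q+1}L\Delta\epsilon^{-2}\big)$.

(a) Use $\zeta_t\sim\mathcal N(0,s^2A)$. Lemma 1 applies after multiplying the messages and releases by $A^{-1/2}$. Since $A\preceq I$, Assumption 1 also holds. In (7), each noise vector now has second moment $s^2\operatorname{tr}A$. The proof goes through with $\operatorname{tr}A$ in place of $d$ in $M$.

(b) By Jensen's inequality, $f$ is $L$-smooth. Let $\Gamma=H\sqrt{2d\ln m}\ge1$ and $q=\lfloor\sqrt{m/(64\Gamma)}\rfloor$. The case $q=0$ is immediate. Otherwise, set $G=qL\delta$ and project each message onto the ball of radius $G$.

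Projection changes a vector $z$ by at most $\|z\|^2/G$. The bias is thus at most $L\delta/q$ per step and $L\delta$ per phase. The two martingale parts of (7) have root-mean-square norms at most
$$L\delta\sqrt{q/b}\le L\delta\qquad\text{and}\qquad G\Gamma/b\le L\delta.$$
Hence (9) holds with $C=3$.

(c) For $\|z\|\le\rho$, let $\mathcal Q_\rho(z)$ round each coordinate, without bias, to a neighboring multiple of $\rho/(2\sqrt d)$. Its error has norm at most $\rho/2$. The resulting integer vector has $\ell_1$-norm at most $3d$, so a unary code with signs and separators uses at most $5d$ bits.

Apply $\mathcal Q_{L\delta}$ to the tracking messages and take $G=\frac32L\delta$. Use an independent rounding seed for each pair $(k,j)$. Theorem 1 and Lemma 1 apply conditionally on these seeds. Under independent draws, each message uses a fresh seed and remains unbiased. The right side of (7) therefore has root-mean-square norm at most $\frac32L\delta$.

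For the full-gradient passes, we compress differences as in Mishchenko et al. (2019). Client $j$ and the server share a vector $\hat g_j$, initially exact. At the start of each later phase they set
$$\hat g_j\leftarrow\hat g_j+\mathcal Q_\rho\big(\nabla f_j(x_0)-\hat g_j\big),\qquad\rho=2(q+1)L\delta.$$
Consecutive phases start at most $(q+1)\delta$ apart. By induction, the input to $\mathcal Q_\rho$ has norm at most $\rho$, and the new error has norm at most $\rho/2$.

Given the past, these errors are independent and centered. Thus $v_0=\frac1m\sum_j\hat g_j$ has root-mean-square error at most $(q+1)L\delta/\sqrt m\le L\delta$. This error is added to (7), so (9) holds with $C=5/2$. ∎
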